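\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\begin{frontmatter}

\title{Two Normal Factors and the Least Neutral Index for Nonsingular Matrices in Indefinite Inner Product Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sui and Gondolo factorized every nonsingular real or complex matrix into three matrices that are normal in a given indefinite inner product: a unitary matrix, a normal neutral involution, and a selfadjoint matrix with spectrum in the open right half-plane. We prove that every nonsingular matrix is a product of only two normal matrices, one of them selfadjoint. This number is optimal. On an open dense set, which in the complex case contains all nonsingular matrices with distinct eigenvalues, the selfadjoint factor can still have its spectrum in the open right half-plane. For the three-factor decomposition of an arbitrary nonsingular matrix, we determine the least possible dimension of the negative eigenspace of the involution.
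\end{abstract}

\end{frontmatter}

\section{Introduction}

Throughout, $\K$ is $\R$ or $\C$, and $A^\dagger$ is the conjugate transpose of $A$. We fix a nonsingular matrix $H=H^\dagger\in\K^{n\times n}$ and the inner product $[x,y]_H=x^\dagger Hy$. For a matrix $M=M^\dagger$, let $\pi(M)$ and $\nu(M)$ be its numbers of positive and negative eigenvalues. The pair $(\pi(M),\nu(M))$ is its inertia, and $\pi(M)-\nu(M)$ is its signature. The inertia of $H$ is denoted by $(p,q)$.

The $H$-adjoint of $A$ is $A^{[H]}=H^{-1}A^\dagger H$. The matrix $A$ is $H$-selfadjoint if $A^{[H]}=A$, $H$-unitary if $A^{[H]}A=I$, and $H$-normal if $A^{[H]}A=AA^{[H]}$. A change of basis replaces $(A,H)$ by the \emph{unitarily similar} pair $(Q^{-1}AQ,Q^\dagger HQ)$ and preserves these properties. When $H=H_1\oplus H_2$ and $Y$ is a block in position $(i,j)$, we write $Y^\#=H_j^{-1}Y^\dagger H_i$ for the block in position $(j,i)$ of the $H$-adjoint.

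We take two terms from~\cite{SG}.

\begin{defn}($r$-positive-definite)
A square matrix is $r$-positive-definite if its spectrum is contained in the open right half-plane.
\end{defn}

\begin{defn}($H$-neutral involutory)
A matrix $X$ with $X^2=I$ is $H$-neutral involutory if the inner product vanishes identically on $\ker(X+I)$. Its neutral index is $\dim\ker(X+I)=\rank(X-I)$.
\end{defn}

A matrix $B$ with no eigenvalue in $(-\infty,0]$ has exactly one $r$-positive-definite square root $B^{1/2}$, and this root depends smoothly on $B$ (see~\cite{Higham}). By uniqueness, $B^{1/2}$ is real if $B$ is real, and $H$-selfadjoint if $B$ is $H$-selfadjoint.

In a Euclidean space, the polar decomposition $F=LS$ writes every matrix as a product of two normal matrices. For indefinite $H$ it may not exist. A nonsingular $F$ has a \emph{generalized polar decomposition}, with $L$ $H$-unitary and $S$ $r$-positive-definite $H$-selfadjoint, exactly when $F^{[H]}F$ has no negative eigenvalue~\cite{HMMT,HMT}. If $S$ is only required to be $H$-selfadjoint, a condition on the Jordan blocks at the negative eigenvalues remains~\cite{BMRRR}. Polar decompositions of $H$-normal matrices are studied in~\cite{LMMR,MRR}.

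Building on~\cite{SG0}, Sui and Gondolo removed the condition on $F^{[H]}F$ by adding a third factor. By Theorem~6.4 in~\cite{SG}, every nonsingular $F\in\K^{n\times n}$ is a product
\begin{align}\label{eq:LXS}
F=LXS,
\end{align}
where $L$ is $H$-unitary, $X$ is $H$-normal $H$-neutral involutory, and $S$ is $r$-positive-definite $H$-selfadjoint. The neutral index of their $X$ is half the number of negative eigenvalues of $F^{[H]}F$, counted with algebraic multiplicity. We know of no later improvement of this theorem. Here we improve it in two ways.

First, we reduce the number of factors. Every nonsingular $F\in\K^{n\times n}$ is a product
\begin{align}\label{eq:NS}
F=NS,
\end{align}
where $N$ is $H$-normal and $S$ is $H$-selfadjoint (Theorem~\ref{thm:NS}). For $\K=\R$ this follows at once from the theorem of Frobenius that every real square matrix is a product of two real symmetric matrices (see~\cite{Bosch}). The new case is $\K=\C$, where that argument fails, since a product of two $H$-selfadjoint matrices has a real determinant. We show that, for all but finitely many $\omega$ of modulus one, a nonsingular complex $F$ has a unique factorization
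\begin{align}\label{eq:omega}
F=\omega(I+L)S
\end{align}
with $L$ $H$-unitary and $S$ $H$-selfadjoint. It is found by solving a linear system.

For $F$ in an open dense subset of $\K^{n\times n}$, the factor $S$ in~\eqref{eq:NS} can moreover be chosen $r$-positive-definite, as in~\eqref{eq:LXS}. For $\K=\C$ this subset contains all nonsingular matrices with distinct eigenvalues (Theorem~\ref{thm:generic}).

Second, we keep the three kinds of factors in~\eqref{eq:LXS} and make the involution as small as possible. For every nonsingular $F\in\K^{n\times n}$, the least neutral index in~\eqref{eq:LXS} is
\begin{align}\label{eq:mu}
\mu(F)=\max_{t>0}\,\max\bigl\{\,p-\pi(F^\dagger HF+tH),\ q-\nu(F^\dagger HF+tH)\,\bigr\}
\end{align}
(Theorem~\ref{thm:index}). It can equal $1$ when the index obtained in~\cite{SG} is $n/2$.

For singular complex matrices our results are partial. Three $H$-normal factors always suffice, and two suffice if $\im F$ is nondegenerate and $\rank F^2=\rank F$. We do not decide whether two suffice for every singular complex matrix, nor whether $S$ in~\eqref{eq:NS} can be $r$-positive-definite for every nonsingular matrix.

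Several of our tools are standard. Factorizing a matrix through the solution of a Lyapunov equation is familiar from dissipative Hamiltonian systems (see, e.g.,~\cite{GS}). A Hermitian solution is automatically nonsingular when the right-hand side is definite~\cite{OS}. Here the right-hand side is indefinite, and nonsingularity is obtained by varying $\omega$. Moving eigenvalues by perturbations of low rank~\cite{GT,MMRR} and reading the inertia of a Hermitian pencil from its canonical form (see, e.g.,~\cite{DMM}) are also well-known techniques. In our setting the perturbation must in addition come from an involution.

Section~\ref{sec:lyap} treats the Lyapunov equation, and Section~\ref{sec:NS} derives~\eqref{eq:NS} and~\eqref{eq:omega} from it. Section~\ref{sec:positive} concerns $r$-positive-definite $S$. In Section~\ref{sec:strings} we arrange the canonical blocks of $-F^{[H]}F$ into strings, and in Section~\ref{sec:correct} we construct involutions for these strings. Section~\ref{sec:LXS} proves that~\eqref{eq:mu} is the least neutral index.

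\section{A Lyapunov equation}\label{sec:lyap}

In this section $\K=\C$, the matrix $F$ is nonsingular, and $G=F^{-1}$. For $|\omega|=1$, consider the equation
\begin{align}\label{eq:lyap}
\omega SG+\bar\omega\,G^{[H]}S=I
\end{align}
in the unknown $S\in\C^{n\times n}$.

\begin{lem}\label{lem:cayley}
Let $|\omega|=1$ and let $S$ be nonsingular and $H$-selfadjoint. Then $L=\bar\omega FS^{-1}-I$ is $H$-unitary if and only if $S$ satisfies~\eqref{eq:lyap}.
\end{lem}

\begin{proof}
Put $A=\omega SG$. Then $L=A^{-1}-I$, so $LA=I-A$ and
\[
A^{[H]}(L^{[H]}L-I)A=(I-A)^{[H]}(I-A)-A^{[H]}A=I-A-A^{[H]}.
\]
Since $A$ is nonsingular and $A^{[H]}=\bar\omega G^{[H]}S$, the lemma follows.
\end{proof}

\begin{lem}\label{lem:lyap}
For all but finitely many $\omega$ with $|\omega|=1$, Equation~\eqref{eq:lyap} has a unique solution, and this solution is nonsingular and $H$-selfadjoint.
\end{lem}

\begin{proof}
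With $T=\omega S$ and $z=\bar\omega^2$, the equation becomes
\begin{align}\label{eq:z}
TG+z\,G^{[H]}T=I.
\end{align}
We let $z$ range over all of $\C$. The determinant $\Delta(z)$ of the linear map $T\mapsto TG+zG^{[H]}T$ is a polynomial in $z$, and $\Delta(0)\ne0$ because $G$ is nonsingular. Wherever $\Delta(z)\ne0$, Equation~\eqref{eq:z} has a unique solution $T(z)$. By Cramer's rule, $T(z)$ is a rational function of $z$. Since $T(0)=F$, the rational function $\det T(z)$ is not identically zero.

Hence, for all but finitely many $z$, the solution of~\eqref{eq:z} is unique and nonsingular. Each excluded $z$ excludes at most two values of $\omega$. For any other $\omega$, taking the $H$-adjoint of~\eqref{eq:lyap} shows that $S^{[H]}$ is also a solution. By uniqueness, $S^{[H]}=S$.
\end{proof}

\section{$F=NS$ and $F=S'N'$ factorizations}\label{sec:NS}

\subsection{Nonsingular matrices}

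\begin{thm}\label{thm:NS}
Let $H\in\K^{n\times n}$ be nonsingular and selfadjoint. Every nonsingular $F\in\K^{n\times n}$ can be written as
\[
F=NS=S'N',
\]
where $N,N'\in\K^{n\times n}$ are $H$-normal and $S,S'\in\K^{n\times n}$ are $H$-selfadjoint.

If $\K=\C$, then for all but finitely many $\omega$ with $|\omega|=1$ there is exactly one pair of an $H$-unitary $L$ and an $H$-selfadjoint $S$ such that $F=\omega(I+L)S$.
\end{thm}

\begin{proof}
Let $\K=\C$, and take $\omega$ and $S$ as in Lemma~\ref{lem:lyap}. By Lemma~\ref{lem:cayley}, $L=\bar\omega FS^{-1}-I$ is $H$-unitary, and $F=\omega(I+L)S$. The matrix $N=\omega(I+L)$ commutes with $N^{[H]}=\bar\omega(I+L^{-1})$, so it is $H$-normal. Conversely, in any factorization of this form $S$ is nonsingular and, by Lemma~\ref{lem:cayley}, solves~\eqref{eq:lyap}. This determines $S$, and then $L$.

Let $\K=\R$. By the theorem of Frobenius, $F=AB$ with $A$ and $B$ real symmetric. Both factors in
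\begin{align}\label{eq:frob}
F=(AH)(H^{-1}B)
\end{align}
are $H$-selfadjoint.

In either case, $F=S'N'$ is obtained by factorizing $F^{[H]}$ and taking $H$-adjoints.
\end{proof}

The next proposition shows that two is the optimal number of factors. It also shows that, for indefinite $H$, three factors are needed in general if one of them is to be $H$-unitary.

\begin{pro}\label{pro:sharp}
(a) If $n\ge2$, some nonsingular matrix in $\K^{n\times n}$ is not $H$-normal.

(b) If $p,q\ge1$, some nonsingular matrix in $\K^{n\times n}$ is not a product, in either order, of an $H$-unitary matrix and an $H$-normal matrix.
\end{pro}

\begin{proof}
We may assume that $H$ is diagonal with entries $\pm1$.

(a) The matrix $I+e_1e_2^T$ does not commute with its $H$-adjoint $I\pm e_2e_1^T$.

(b) Let the first two diagonal entries of $H$ be $1$ and $-1$, and take
\[
F=\begin{pmatrix}0&2\\1&0\end{pmatrix}\oplus I_{n-2},
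\qquad\text{so that}\qquad F^{[H]}F=\diag(-1,-4)\oplus I_{n-2}.
\]
Since $NL=L(L^{-1}NL)$, it is enough to exclude $F=LN$ with $L$ $H$-unitary and $N$ $H$-normal. Such an $N$ commutes with $N^{[H]}N=F^{[H]}F$, so $Ne_1=ce_1$ for a scalar $c$. This gives the contradiction $-1=[Ne_1,Ne_1]_H=|c|^2$.
\end{proof}

\subsection{Singular matrices}

Formula~\eqref{eq:frob} also holds for singular real matrices. For complex matrices we have the following.

\begin{cor}\label{cor:singular}
Every $F\in\C^{n\times n}$ is a product of one $H$-normal and two $H$-selfadjoint matrices. If $\im F$ is nondegenerate and $\rank F^2=\rank F$, then $F$ is a product of one $H$-normal and one $H$-selfadjoint matrix.
\end{cor}

\begin{proof}
The matrix $S_0=H^{-1}F^\dagger F$ is $H$-selfadjoint and has the same kernel as $F$. Hence $F=F_0S_0$ for some nonsingular $F_0$, and Theorem~\ref{thm:NS} applies to $F_0$.

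Under the additional assumptions, choose a basis adapted to $\im F$ and its $H$-orthogonal complement. Then $H=H_1\oplus H_2$ and $F=\left(\begin{smallmatrix}F_1&E\\0&0\end{smallmatrix}\right)$ with $F_1$ nonsingular. Write $F_1=N_1S_1$ by Theorem~\ref{thm:NS}, and put $D=N_1^{-1}E$. Then
\[
F=\begin{pmatrix}N_1&0\\0&0\end{pmatrix}\begin{pmatrix}S_1&D\\D^\#&0\end{pmatrix}
\]
is the required factorization.
\end{proof}

\section{$F=NS$ factorizations with $r$-positive-definite $S$}\label{sec:positive}

\begin{defn}(Smoothly factorable)
A nonsingular $F\in\K^{n\times n}$ is smoothly factorable with respect to $H$ if every $F'$ in a neighborhood of $F$ can be written as $F'=N(F')S(F')$, where $N(F')$ is $H$-normal, $S(F')$ is $r$-positive-definite $H$-selfadjoint, and both are smooth functions of $F'$ with values in $\K^{n\times n}$. Smoothness is meant in the real sense.
\end{defn}

This property is preserved by unitary similarity of pairs, and the matrices that have it form an open set.

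\begin{lem}\label{lem:small}
If $n\le2$, every nonsingular $F\in\K^{n\times n}$ is smoothly factorable.
\end{lem}

\begin{proof}
The matrix $F^{[H]}F$ has determinant $|\det F|^2>0$. So if one of its eigenvalues is negative, all of them are. Hence, for a suitable $\sigma=\pm1$, the matrix $\sigma F^{[H]}F$ has no eigenvalue in $(-\infty,0]$. For $F'$ near $F$, put $S=(\sigma F'^{[H]}F')^{1/2}$ and $N=F'S^{-1}$. Then $N^{[H]}N=\sigma I$, so $N$ is $H$-normal.
\end{proof}

\begin{lem}\label{lem:glue}
Let $H=H_1\oplus H_2$ and $F=\left(\begin{smallmatrix}F_1&E\\0&F_2\end{smallmatrix}\right)$, with diagonal blocks of sizes $n_1$ and $n_2$. Suppose that $F_i$ is smoothly factorable with respect to $H_i$ for $i=1,2$, and that $F_1$ and $F_2$ have no common eigenvalue. Then $F$ is smoothly factorable with respect to $H$.
\end{lem}

\begin{proof}
For $Y\in\K^{n_2\times n_1}$ near $0$ and $F'$ near $F$, define
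\[
U=\exp\begin{pmatrix}0&-Y^\#\\Y&0\end{pmatrix},
\qquad
U^{-1}F'U=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}.
\]
The matrix $U$ is $H$-unitary. Since $A_{ii}$ is near $F_i$, the hypothesis gives factorizations $A_{ii}=N_iS_i$ that are smooth in $(Y,F')$. Put $D=N_1^{-1}A_{12}$ and consider, for real $\varepsilon$, the equation
\begin{align}\label{eq:ift}
A_{21}-\varepsilon N_2D^\#=0.
\end{align}
It holds at $(Y,F',\varepsilon)=(0,F,0)$. At this point, the derivative of its left-hand side with respect to $Y$ is the map $Y\mapsto F_2Y-YF_1$. This map is invertible because $F_1$ and $F_2$ have disjoint spectra. By the implicit function theorem, \eqref{eq:ift} has a smooth solution $Y(F',\varepsilon)$ near $(F,0)$, with $Y(F,0)=0$.

For this solution and $\varepsilon>0$, we have $U^{-1}F'U=NS$, where
\[
N=\begin{pmatrix}\varepsilon^{-1}N_1&0\\0&N_2\end{pmatrix},
\qquad
S=\begin{pmatrix}\varepsilon S_1&\varepsilon D\\ \varepsilon D^\#&S_2\end{pmatrix}.
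\]
Here $N$ is $H$-normal and $S$ is $H$-selfadjoint.

Take $F'=F$ and let $\varepsilon\to0^+$. Then $D$ stays bounded and $S_i$ tends to an $r$-positive-definite matrix $S_i^0$. Therefore, coefficientwise in $\lambda$,
\begin{align*}
\det(\lambda I-S)&\to\lambda^{n_1}\det(\lambda I-S_2^0),\\
\varepsilon^{-n_1}\det(\varepsilon\lambda I-S)&\to\det(\lambda I-S_1^0)\det(-S_2^0).
\end{align*}
So $n_2$ eigenvalues of $S$ tend to those of $S_2^0$, and the other $n_1$, divided by $\varepsilon$, tend to those of $S_1^0$. Thus $S$ is $r$-positive-definite for small $\varepsilon>0$. Fix such an $\varepsilon$. Then $S$ remains $r$-positive-definite for $F'$ near $F$, and $F'=(UNU^{-1})(USU^{-1})$ is the required factorization.
\end{proof}

\begin{thm}\label{thm:generic}
Let $H\in\K^{n\times n}$ be nonsingular and selfadjoint. Every $F$ in an open dense subset of $\K^{n\times n}$ can be written as $F=NS$, where $N\in\K^{n\times n}$ is $H$-normal and $S\in\K^{n\times n}$ is $r$-positive-definite $H$-selfadjoint. If $\K=\C$, this subset contains every nonsingular matrix with $n$ distinct eigenvalues.
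\end{thm}

\begin{proof}
We use the open set of smoothly factorable matrices.

Let $\K=\C$, and let $F$ have distinct nonzero eigenvalues with eigenvectors $x_1,\dots,x_n$. Such matrices are dense. We show by induction on $n$ that $F$ is smoothly factorable. For $n\le2$ this is Lemma~\ref{lem:small}, so let $n\ge3$. If some $[x_i,x_i]_H\ne0$, then $x_i$ spans a nondegenerate invariant subspace. Otherwise $[x_i,x_j]_H\ne0$ for some $i\ne j$, and $x_i,x_j$ span a nondegenerate invariant subspace. With respect to this subspace and its $H$-orthogonal complement, $F$ has the block form in Lemma~\ref{lem:glue}. The hypotheses of that lemma hold by induction.

Let $\K=\R$. Any $F$ has a real Schur form $F=QTQ^{-1}$, where $T$ is block upper triangular with diagonal blocks of size at most two. An arbitrarily small change of these blocks makes them nonsingular with pairwise disjoint spectra. An arbitrarily small change of $Q$ makes all leading principal minors of $Q^THQ$ nonzero, since these minors are nonzero polynomials in $Q$. Then $Q^THQ=R^TDR$ with $R$ unit upper triangular and $D$ diagonal. In the basis formed by the columns of $QR^{-1}$, the perturbed pair is $(RTR^{-1},D)$. It is smoothly factorable by Lemma~\ref{lem:small} and repeated use of Lemma~\ref{lem:glue}. This proves density.
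\end{proof}

\section{Strings in the canonical form of a pair $(C,H)$}\label{sec:strings}

We now turn to the decomposition~\eqref{eq:LXS}. Let $J_s(\lambda)$ be the upper triangular Jordan block of size $s$. Let $Z_s$ be the $s\times s$ matrix with ones on the antidiagonal and zeros elsewhere. We need the following part of the canonical form.

\begin{thm}\label{thm:canonical}
(Thms.~5.1.1 and~6.1.5 in~\cite{GLR}) Let $C\in\K^{n\times n}$ be nonsingular and $H$-selfadjoint. Then $(C,H)$ is unitarily similar over $\K$ to the direct sum of a pair $(C_0,K_0)$, where $C_0$ has no eigenvalue in $[0,\infty)$, and of blocks $(J_s(\lambda),\epsilon Z_s)$ with $\lambda>0$ and $\epsilon=\pm1$.
\end{thm}

\begin{defn}(String)
A string of sign $\sigma=\pm1$ is a pair
\[
\Bigl(\,\bigoplus_{j=1}^kJ_{s_j}(\lambda_j),\ \bigoplus_{j=1}^k\epsilon_jZ_{s_j}\Bigr)
\]
in which $\lambda_1>\dots>\lambda_k>0$ and $\epsilon_j=\sigma(-1)^{s_1+\dots+s_{j-1}}$. Its size is $d=s_1+\dots+s_k$, and it is called odd or even according to the parity of $d$. Its \emph{end sign} is $\sigma(-1)^d$. Empty strings of either sign are allowed, and they are even.
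\end{defn}

Thus a block $(J_s(\lambda),\epsilon Z_s)$ with $0<\lambda<\lambda_k$ can be appended to a string exactly when $\epsilon$ equals the end sign. The end sign then changes if and only if $s$ is odd.

\begin{pro}\label{pro:strings}
Let $F\in\K^{n\times n}$ be nonsingular, $C=-F^{[H]}F$ and $m=\mu(F)$. The blocks of $(C,H)$ with positive eigenvalues can be distributed among $2m$ strings, $m$ of each sign, in such a way that there are equally many odd strings of each sign.
\end{pro}

\begin{proof}
Let $(\pi(t),\nu(t))$ be the inertia of $F^\dagger HF+tH=H(tI-C)$. It is locally constant away from the eigenvalues of $C$. It equals $(p,q)$ for large $t$, so $m\ge0$. It also equals $(p,q)$ at $t=0$, because $F^\dagger HF$ is congruent to $H$.

A block contributes the inertia of $\epsilon Z_s(tI-J_s(\lambda))$. This matrix is nonsingular for $t\ne\lambda$. Letting $t\to\pm\infty$, we see that it has the inertia of $\epsilon Z_s$ for $t>\lambda$ and that of $-\epsilon Z_s$ for $t<\lambda$. At $t=\lambda$ it equals $0\oplus(-\epsilon Z_{s-1})$. The inertia of $Z_s$ is $(\lceil s/2\rceil,\lfloor s/2\rfloor)$.

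Suppose that $n_\pm$ blocks with eigenvalue $\lambda$ have $\epsilon=\pm1$, and that $o_\pm$ of these have odd size. Then the one-sided limits at $\lambda$ satisfy
\begin{gather}
\pi(\lambda)=\pi(\lambda+)-n_+,\qquad \nu(\lambda)=\nu(\lambda+)-n_-,\label{eq:at}\\
\pi(\lambda-)=\pi(\lambda+)-o_++o_-.\label{eq:across}
\end{gather}

Start with $m$ empty strings of each sign, and treat the eigenvalues in decreasing order. We maintain the following property for every $t\ge0$ that is not an eigenvalue: once the blocks with eigenvalue greater than $t$ are placed, exactly $m+\pi(t)-p$ strings have end sign $+1$. The remaining $m+\nu(t)-q$ strings then have end sign $-1$. The property holds for large $t$.

Assume that it holds just above an eigenvalue $\lambda>0$. By~\eqref{eq:mu}, $\pi(\lambda)\ge p-m$ and $\nu(\lambda)\ge q-m$. So~\eqref{eq:at} gives
\[
n_+\le m+\pi(\lambda+)-p,\qquad n_-\le m+\nu(\lambda+)-q.
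\]
Hence the blocks with eigenvalue $\lambda$ can be appended to distinct strings with the matching end signs. The number of end signs $+1$ changes by $-o_++o_-$. By~\eqref{eq:across}, the property holds just below $\lambda$.

At $t=0$ all blocks are placed, and $m$ strings have end sign $+1$. If there are $k_\pm$ odd strings of sign $\pm1$, this says that $m-k_++k_-=m$. Thus $k_+=k_-$.
\end{proof}

The signs in a string are chosen to make the next lemma hold.

\begin{lem}\label{lem:vector}
Let $(C,K)$ be a string of sign $\sigma$ and size $d\ge1$, and let $a(t)=\det(tI-C)$. Let $g$ be a real polynomial of degree less than $d$ that is positive at every eigenvalue of $C$. Then there is $u\in\R^d$ such that
\[
u^TK(tI-C)^{-1}u=\sigma\,\frac{g(t)}{a(t)}.
\]
\end{lem}

\begin{proof}
Fix $j$, and write $s=s_j$ and $x=t-\lambda_j$. The number $\prod_{i\ne j}(\lambda_j-\lambda_i)^{s_i}$ has sign $(-1)^{s_1+\dots+s_{j-1}}$. Therefore $\sigma g/a=\epsilon_jh(x)/x^s$, where $h$ is a real rational function that is finite and positive at $0$. Let $c_0+c_1x+\cdots$ be the Taylor series of $\sqrt h$, and put $u_j=(c_{s-1},\dots,c_0)^T$. Then
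\[
u_j^TZ_s(tI-J_s(\lambda_j))^{-1}u_j
=\sum_{l=0}^{s-1}\frac{u_j^TZ_sJ_s(0)^lu_j}{x^{l+1}}
=\sum_{l=0}^{s-1}\frac1{x^{l+1}}\sum_{i+i'=s-1-l}c_ic_{i'}.
\]
This is the principal part of $h(x)/x^s$ at $x=0$. Let $u$ be the column vector with blocks $u_1,\dots,u_k$. The two sides of the asserted identity have the same principal parts and vanish at infinity, so they are equal.
\end{proof}

\section{Correcting involutions}\label{sec:correct}

\begin{defn}(Correcting involution)
Let $C\in\K^{n\times n}$ be nonsingular and $H$-selfadjoint. A correcting involution for $(C,H)$ is a matrix $\Psi\in\K^{n\times n}$ with $\Psi^2=I$ such that $C\Psi$ is $H$-selfadjoint and has no eigenvalue in $[0,\infty)$. Its index is $\rank(\Psi-I)$.
\end{defn}

Correcting involutions carry over to unitarily similar pairs with the same index. They also carry over to direct sums of pairs, where the indices add.

\begin{lem}\label{lem:test}
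Let $C$ be nonsingular and $H$-selfadjoint, let $V\in\K^{n\times r}$, and put $M(t)=V^\dagger H(tI-C)^{-1}V$. Suppose that $M(0)$ is nonsingular. Then
\[
b(t)=\det(tI-C)\,\det\bigl(2M(t)-M(0)\bigr)
\]
is a polynomial. If it has no zero in $[0,\infty)$, then $(C,H)$ has a correcting involution of index $r$.
\end{lem}

\begin{proof}
The matrix $M(0)=-V^\dagger HC^{-1}V$ is selfadjoint. The matrix
\[
\Pi=-C^{-1}VM(0)^{-1}V^\dagger H
\]
is idempotent and has trace $r$. So $\Psi=I-2\Pi$ is an involution with $\rank(\Psi-I)=r$, and $C\Psi=C+2VM(0)^{-1}V^\dagger H$ is $H$-selfadjoint. By the identity $\det(I-AB)=\det(I-BA)$,
\[
\det(tI-C\Psi)=\det(tI-C)\det\bigl(I-2M(0)^{-1}M(t)\bigr)=\frac{b(t)}{\det(-M(0))}.
\]
Both assertions follow.
\end{proof}

\begin{pro}\label{pro:odd}
An odd string has a real correcting involution of index $1$.
\end{pro}

\begin{proof}
In the notation of Lemma~\ref{lem:vector}, let $\hat a(t)=\prod_j(t+\lambda_j)^{s_j}$ and $g=\hat a-a$. Then $\deg g<d$ and $g(\lambda_j)=\hat a(\lambda_j)>0$. Take $V=u$ from that lemma, so that $M=\sigma g/a$. Since $d$ is odd, $\hat a(0)=-a(0)$ and $M(0)=-2\sigma$. Hence $b=2\sigma(g+a)=2\sigma\hat a$, which has no zero in $[0,\infty)$. Lemma~\ref{lem:test} applies.
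\end{proof}

\begin{pro}\label{pro:even}
The direct sum of two even strings of opposite signs has a real correcting involution of index at most $2$.
\end{pro}

\begin{proof}
There is nothing to prove if both strings are empty. So let the first string $(C_1,K_1)$ be nonempty, with sign $\sigma$ and characteristic polynomial $a$. Its degree is even and its roots are positive, so
\[
\alpha=a(0)>0,\qquad \beta=a'(0)<0.
\]
Put $R(t)=(tI-C_1)^{-1}$. Lemma~\ref{lem:vector}, with $g(t)=t$, gives a vector $u$ with $u^TK_1R(t)u=\sigma t/a(t)$. Let $v=C_1^{-1}u$. From $R(t)C_1^{-1}=(R(t)-R(0))/t$ and $C_1^TK_1=K_1C_1$ we obtain
\[
u^TK_1R(t)v=\frac{\sigma}{a(t)},\qquad
v^TK_1R(t)v=\frac\sigma t\Bigl(\frac1{a(t)}-\frac1\alpha\Bigr).
\]

Let $\tilde a$ be the characteristic polynomial of the second string, which has sign $-\sigma$. If that string is nonempty, let $w$ be the vector given for it by Lemma~\ref{lem:vector} with $g(t)=\kappa t$, where $\kappa>0$ will be chosen below. If it is empty, put $\tilde a=1$ and $\kappa=0$, and omit $w$. For $V=\left(\begin{smallmatrix}u&v\\0&w\end{smallmatrix}\right)$, the matrices in Lemma~\ref{lem:test} are
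\[
M(t)=\sigma\begin{pmatrix}\dfrac ta&\dfrac1a\\[2ex]\dfrac1a&\ \dfrac1t\Bigl(\dfrac1a-\dfrac1\alpha\Bigr)-\dfrac{\kappa t}{\tilde a}\end{pmatrix},
\qquad
M(0)=\sigma\begin{pmatrix}0&\dfrac1\alpha\\[2ex]\dfrac1\alpha&-\dfrac\beta{\alpha^2}\end{pmatrix}.
\]
Thus $M(0)$ is nonsingular, and
\begin{align*}
\det\bigl(2M(t)-M(0)\bigr)
&=\frac4a\Bigl(\frac1a-\frac1\alpha\Bigr)+\frac{2\beta t}{\alpha^2a}-\frac{4\kappa t^2}{a\tilde a}-\Bigl(\frac2a-\frac1\alpha\Bigr)^2\\
&=\frac{2\beta t}{\alpha^2a}-\frac{4\kappa t^2}{a\tilde a}-\frac1{\alpha^2}.
\end{align*}
Multiplication by $-\alpha^2a\tilde a$ gives
\begin{align}\label{eq:b}
-\alpha^2b(t)=\bigl(a(t)-2\beta t\bigr)\tilde a(t)+4\kappa\alpha^2t^2.
\end{align}
We distinguish three cases.

(i) The second string is nonempty. The polynomial $(a-2\beta t)\tilde a$ is monic and positive at $0$. So on $[0,\infty)$ it is positive outside a compact subset of $(0,\infty)$. For large $\kappa$, the right-hand side of~\eqref{eq:b} is therefore positive on all of $[0,\infty)$, and Lemma~\ref{lem:test} applies.

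(ii) The second string is empty and all blocks of the first have even size. Then $a\ge0$ on $\R$. Since $\alpha>0$ and $\beta<0$, the right-hand side of~\eqref{eq:b}, which is $a(t)-2\beta t$, is positive on $[0,\infty)$. Again Lemma~\ref{lem:test} applies.

(iii) The second string is empty and the first has a block of odd size. Cut the first string just after its first such block. The two pieces are odd strings, and Proposition~\ref{pro:odd} applies to each.
\end{proof}

\section{$F=LXS$ decompositions of least neutral index}\label{sec:LXS}

A correcting involution yields a decomposition~\eqref{eq:LXS}. In the following proof, the passage from $W$ to $LX$ is that of Theorems~5.1 and~5.4 in~\cite{SG}.

\begin{lem}\label{lem:LXS}
Let $F\in\K^{n\times n}$ be nonsingular. If $(-F^{[H]}F,H)$ has a correcting involution $\Psi$ of index $r$, then $r$ is even and $F$ has a decomposition~\eqref{eq:LXS} over $\K$ in which $X$ has neutral index $r/2$.
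\end{lem}

\begin{proof}
The matrix $F^{[H]}F\Psi$ is $H$-selfadjoint and has no eigenvalue in $(-\infty,0]$. So $S=(F^{[H]}F\Psi)^{1/2}$ is $r$-positive-definite $H$-selfadjoint, and $F^{[H]}F=S^2\Psi$. With $W=FS^{-1}$, the matrix
\[
\Phi=W^{[H]}W=S\Psi S^{-1}
\]
is an $H$-selfadjoint involution. Its two eigenspaces are $H$-orthogonal and nondegenerate, and $\dim\ker(\Phi+I)=r$.

Replacing $H$ by $H\Phi$ reverses the inner product on $\ker(\Phi+I)$ and keeps it on $\ker(\Phi-I)$. But $H\Phi=W^\dagger HW$ has the same signature as $H$. Hence $\ker(\Phi+I)$ has signature zero. It is therefore a direct sum of two neutral subspaces $\mathcal N_1$ and $\mathcal N_2$, each of dimension $r/2$.

Let $X$ equal $-I$ on $\mathcal N_1$, and $I$ on $\mathcal N_2$ and on $\ker(\Phi-I)$. Then $X^{[H]}$ has the same description with $\mathcal N_1$ and $\mathcal N_2$ interchanged, so $X^{[H]}X=XX^{[H]}=\Phi$. Thus $X$ is $H$-normal $H$-neutral involutory of neutral index $r/2$. Finally, $L=WX$ satisfies $L^{[H]}L=X^{[H]}\Phi X=I$, and $F=LXS$.
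\end{proof}

\begin{lem}\label{lem:lower}
Let $F$ be nonsingular, $L$ be $H$-unitary, and $S$ be $r$-positive-definite $H$-selfadjoint. Then $\rank(F-LS)\ge\mu(F)$.
\end{lem}

\begin{proof}
The matrix $S^2$ has no eigenvalue in $(-\infty,0]$. So $S^\dagger HS+tH=H(S^2+tI)$ is nonsingular for all $t\ge0$, and its inertia is constantly $(p,q)$. Let $r=\rank(F-LS)$. On the subspace $\ker(F-LS)$, of codimension $r$, we have
\[
x^\dagger(F^\dagger HF+tH)x=x^\dagger(S^\dagger HS+tH)x.
\]
Intersect this subspace with a $p$-dimensional subspace on which the right-hand side is positive definite. This gives $\pi(F^\dagger HF+tH)\ge p-r$. In the same way, $\nu(F^\dagger HF+tH)\ge q-r$. Since $t>0$ is arbitrary, $r\ge\mu(F)$.
\end{proof}

\begin{thm}\label{thm:index}
Let $H\in\K^{n\times n}$ be nonsingular and selfadjoint, and let $F\in\K^{n\times n}$ be nonsingular. Then
\[
F=LXS
\]
over $\K$, where $L$ is $H$-unitary, $S$ is $r$-positive-definite $H$-selfadjoint, and $X$ is $H$-normal $H$-neutral involutory of neutral index $\mu(F)$, as defined in~\eqref{eq:mu}. No decomposition with these three kinds of factors has a smaller neutral index.
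\end{thm}

\begin{proof}
Let $m=\mu(F)$. By Theorem~\ref{thm:canonical} and Proposition~\ref{pro:strings}, there is a $k$ such that $(-F^{[H]}F,H)$ is unitarily similar to the direct sum of $(C_0,K_0)$, of $2k$ odd strings, and of $m-k$ pairs of even strings of opposite signs. The identity is a correcting involution for $(C_0,K_0)$. By Propositions~\ref{pro:odd} and~\ref{pro:even}, the whole pair has a correcting involution of index at most $2k+2(m-k)=2m$. Lemma~\ref{lem:LXS} then gives a decomposition of neutral index at most $m$.

In any decomposition of the stated kind, $F-LS=L(X-I)S$. So the neutral index of $X$ equals $\rank(F-LS)$, which is at least $m$ by Lemma~\ref{lem:lower}.
\end{proof}

\begin{cor}\label{cor:distance}
Let $F\in\K^{n\times n}$ be nonsingular.

(a) The number $\mu(F)$ is the least rank of $F-F_0$ over all nonsingular $F_0\in\K^{n\times n}$ that have a generalized polar decomposition.

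(b) Theorem~\ref{thm:index} also holds, with the same least index, for the orders $XLS$, $SXL$ and $SLX$.
\end{cor}

\begin{proof}
(a) The lower bound is Lemma~\ref{lem:lower}. It is attained by $F_0=LS$, with $L$ and $S$ from Theorem~\ref{thm:index}.

(b) The maps $X\mapsto LXL^{-1}$ and $X\mapsto X^{[H]}$ preserve the class of $H$-normal $H$-neutral involutory matrices and their neutral index (for the second map, see Proposition~4.9 in~\cite{SG}). The order $XLS$ follows from $LX=(LXL^{-1})L$. Since $(LS)^{[H]}=L^{-1}(LSL^{-1})$, part (a) gives $\mu(F^{[H]})=\mu(F)$. The other two orders follow by decomposing $F^{[H]}$ and taking $H$-adjoints.
\end{proof}

For a comparison with~\cite{SG}, let $n$ be even and take
\[
H=\diag(1,-1,\dots,1,-1),\qquad F=(Z_2\oplus\dots\oplus Z_2)\diag(1,2,\dots,n).
\]
Then $F^{[H]}F=-\diag(1,4,\dots,n^2)$, so the involution constructed in~\cite{SG} has neutral index $n/2$. On the other hand, $F^\dagger HF+tH=H\diag(t-1,t-4,\dots,t-n^2)$ takes only the inertias
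\[
\bigl(\tfrac n2,\tfrac n2\bigr),\qquad \bigl(\tfrac n2,\tfrac n2-1\bigr),\qquad \bigl(\tfrac n2+1,\tfrac n2-1\bigr).
\]
Hence $\mu(F)=1$. The gain comes from the choice of $S$. In~\cite{SG} it is a fixed function of $F^{[H]}F$, whereas here it need not commute with $F^{[H]}F$.

Finally, the form $LXS$ does not extend to all singular matrices, even without a condition on the spectrum of $S$. Let $H=\diag(1,-1)$ and $F=\left(\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right)$, and suppose that $F=LXS$. Then $\ker S$ is spanned by $e_2$, so $\im S$ is spanned by $e_1$. By Proposition~4.10 in~\cite{SG}, $X^{[H]}X$ is an involution whose negative eigenspace has even dimension, so $X^{[H]}X=\pm I$. Thus $LXe_1$ is not neutral. This is a contradiction, because $LXe_1$ spans the neutral subspace $\im F$.

\end{document}
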